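# On the Structure Learned by the MDL Score in a Large Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a Bayesian Network (BN) is often learned by maximizing a penalized likelihood such as BIC. Existing theory gives conditions under which the maximizer is correct. We determine what is learned when these conditions may fail, with the sample size $N$ an arbitrary power of the number $n$ of variables. We treat positive binary networks of bounded degree with decaying correlations. Without any faithfulness assumption, the best graph of bounded in-degree consists of spurious edges and a core. To leading order, the core maximizes the *noise-free* score with a renormalized penalty, in which every edge costs at least $\log n$. When the true dependencies are detectable, we find the number of errors of the best graph among *all* DAGs. This number is a step function of $\log N/\log n$ and depends only on the true in-degrees. If $j$ is the smallest in-degree held by a positive fraction of the nodes, the threshold for BIC to make $o(n)$ errors is $N=n^{2^{1-j}}$.

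## 1 Introduction

BNs are now fitted to data with thousands of variables, usually by maximizing a Minimum-Description-Length (MDL) score. Such a score subtracts a penalty $\Psi$ per parameter from the log-likelihood, and the common choice $\Psi=\frac12\log N$ is the Bayesian Information Criterion (BIC). Early work bounded the number of samples needed to approximate the *distribution* (Höffgen 1993; Friedman and Yakhini 1996). Zuk, Margel and Domany (2006), building on Haughton (1989), turned to the *structure*. For a fixed network and one competing graph, they showed that under-fitting becomes exponentially unlikely as $N$ grows, and over-fitting only polynomially unlikely. Their method compares the real, noisy score with an *ideal* score computed from the true distribution.

They left open what happens when all the wrong graphs compete together in a large network. They also remarked that tolerating a fraction of wrong edges should reduce the sample size, and suggested that a penalty below that of BIC might help when samples are few.

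Later work has mainly given sufficient conditions for success. Brenner and Sontag (2013) obtained a polynomial bound for a modified score. For Gaussian networks there are high-dimensional guarantees for exact, greedy and Bayesian search (van de Geer and Bühlmann 2013; Nandy et al. 2018; Zhou and Chang 2023). Optimal rates are known for poly-forests (Gao et al. 2025). These results assume strong enough dependencies, and tune the procedure so that noise is suppressed.

The opposite regime is understood for a single regression. There the best of $n$ irrelevant covariates gains about $\log n$ in log-likelihood (Foster and George 1994; Fan and Zhou 2016). Hence BIC over-fits (Chen and Chen 2008), and the selected dimension jumps at a minimal penalty (Birgé and Massart 2007). Our Lemmas 2 and 3 are versions of this known fact. In a BN the order of the variables is unknown, the competing models are not nested, and a spurious parent doubles the price of a true one. The number of spurious edges has been estimated from data (Listgarten and Heckerman 2007), but we know of no description of the optimal graph in this regime.

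We give two such descriptions, for $N=n^{a+o(1)}$ with $a>0$.

* **The noisy case is an ideal case with a different penalty (Theorem 1).** MDL charges $2^j\Psi$ for the $(j+1)$-st parent of a node. To leading order, noise changes this price to $\max(2^j\Psi,\log n)$ and fills the remaining cheap places with irrelevant parents. No faithfulness is assumed, and the search may have any fixed in-degree bound that admits the true graph. One consequence is that lowering the penalty, even to zero, does not recover edges whose information is below $(\log n)/N$.
* **The learning curve is a staircase (Theorem 2).** Suppose the true dependencies are well above that level, and the search covers all DAGs. Then BIC misses $o(n)$ edges and reports $\sum_v(k-d_v)_++o(n)$ false ones. Here $d_v$ are the true in-degrees and $k=\lceil\log_2(2/a)\rceil_+$, for $a\ne2,1,\frac12,\dots$

Section 2 sets up the model and proves the relative entropy inequality behind Theorem 1. Section 3 proves the theorems. Section 4 verifies their assumptions for several families of networks, and Section 5 lists what remains open.

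## 2 Preliminaries and Definitions

The variables $X_v$, $v\in V=\{1,\dots,n\}$, take values in $\{-1,1\}$. Logarithms are natural. In a directed acyclic graph (DAG) $G$, the node $v$ has parents $Pa_G(v)$ and *family* $Fa_G(v)=Pa_G(v)\cup\{v\}$. The dimension of $G$ is $|G|=\sum_v2^{|Pa_G(v)|}$.

The data are $N$ independent samples from the distribution $P$ of a BN $B^*=\langle G^*,\Theta^*\rangle$, and $d_v=|Pa_{G^*}(v)|$. Expectation and mutual information are written $E,I$ under $P$, and $\hat E,\hat I$ under the sample distribution $\hat P$. Inside $I$ and $\hat I$, nodes stand for their variables. The MDL score with penalty $\Psi\ge0$ is

$$S_N(G)=LL_N(G)-|G|\Psi,\qquad LL_N(G)=-N\sum_vH_{\hat P}(X_v\mid X_{Pa_G(v)}).$$

Let $\Lambda=N\hat E\log P$ be the log-likelihood of the true distribution. Put $P_G(x)=\prod_vP(x_v\mid x_{Pa_G(v)})$ and $D(P\|G)=D(P\|P_G)$. In the ideal case $\hat P=P$, the score equals $\Lambda-ND(P\|G)-|G|\Psi$.

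We consider a sequence of networks with $n\to\infty$. **Throughout**, every node of $G^*$ has at most $\Delta$ neighbors, every entry of $\Theta^*$ lies in $[\gamma,1-\gamma]$, and

$$\frac{\log N}{\log n}\to a\in(0,\infty),\qquad \frac{\Psi}{\log n}\to\kappa\in[0,\infty),$$

with $\Delta$ and $\gamma>0$ fixed. For BIC, $\kappa=a/2$. We call $\kappa$ *critical* if $2^i\kappa=1$ for an integer $i\ge0$. Positive constants $c,C$ do not depend on $n$, and $n$ is always taken large. A statement holds *w.h.p.* if its probability tends to one, and any $o(\cdot)$ in it is a nonrandom sequence.

The *moral graph* joins two nodes if they share a family of $G^*$. The set $\partial v$ of moral neighbors of $v$ has at most $\Delta^2$ elements. Each variable occurs in at most $\Delta+1$ tables, so for disjoint $S,T$,

$$P(x_S\mid x_T)\ge(\gamma^{\Delta+1}/2)^{|S|}.\tag{1}$$

We fix an undirected graph $\Gamma$ on $V$ that contains the moral graph and has maximal degree $n^{o(1)}$. The learner does not know $\Gamma$. Two sets are *separated* if they are disjoint and no edge of $\Gamma$ joins them. Let

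$$\rho_s=\max\{I(S;T):\ S,T\text{ separated},\ |S|,|T|\le s\}.$$

The network is *decorrelating* if $\rho_s\to0$ for every fixed $s$. It is *short-range* if, more strongly, $N\rho_s=o(\log n)$ for every fixed $s$.

Let $\mathcal G_K$ be the set of DAGs with in-degrees at most $K$. We allow $K=\infty$ when $\kappa>0$. Define

$$F(j)=\min_{j\le p\le K}\{2^p\Psi-(p-j)\log n\},\qquad k=\min\big(K,\ \inf\{i\ge0:2^i\kappa>1\}\big),$$

with $p$ and $i$ integers. The sequence $2^p\Psi-p\log n$ is convex, with increments $2^p\Psi-\log n$. Therefore

$$F(j+1)-F(j)=\max(2^j\Psi,\ \log n)\qquad(j<K).\tag{2}$$

The slack $\sigma(j,p)=2^p\Psi-(p-j)\log n-F(j)$ is nonnegative for $j\le p\le K$. If $\kappa$ is not critical, then

$$\sigma(j,p)\ge c\,|p-\max(j,k)|\log n.\tag{3}$$

The *renormalized ideal score* is the nonrandom quantity

$$R(G)=-ND(P\|G)-\sum_vF(|Pa_G(v)|).$$

### 2.1 Sampling Errors

Let $\chi_S(x)=\prod_{u\in S}x_u$ and $e(T)=\max_{S\subseteq T}|\hat E\chi_S-E\chi_S|$. Then $|\hat P(x_T)-P(x_T)|\le e(T)$, and Hoeffding's inequality gives $\Pr(Ne(T)^2\ge2t)\le2^{|T|+1}e^{-t}$. So for fixed $s$ the event

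$$\mathcal E=\{Ne(T)^2\le2(s+1)\log n\ \text{ for all }|T|\le s\}$$

holds w.h.p. We always take $s$ large enough to cover the bounded sets under discussion.

Let $e_v$ be the maximum of $e(T)$ over the $\Gamma$-connected sets $T\ni v$ of size at most $s$. There are $n^{o(1)}$ such sets, so the mean of $Ne_v^2$ is $o(\log n)$, uniformly in $v$. By Markov's inequality, w.h.p.

$$\sum_vNe_v^2=o(n\log n).\tag{4}$$

### 2.2 A Relative Entropy Inequality

Adding up the sampling errors of the $n$ entropies in $LL_N(G)$ gives a bound of order $n\sqrt N$. We need precision $o(n\log n)$. The next lemma supplies the cancellation. It bounds the coefficients of a log-likelihood ratio by the relative entropy, with constants that do not grow when a variable occurs in many terms.

**Lemma 1** *Fix $s$. Let $\mathcal S$ be a collection of nonempty sets of size at most $s$, closed under taking nonempty subsets, with each node in at most $L$ of them. Let $P'$ be a positive distribution with*

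$$\log(P'/P)=f_\emptyset+\sum_{S\in\mathcal S}f_S\chi_S.$$

*Let the weights $\tau_S>0$ be nondecreasing under inclusion, with $(L\tau_{\max})^2\le c\,\tau_{\min}$. Then*

$$\sum_{S\in\mathcal S}\tau_S|f_S|\le2D(P\|P')+C\sum_{S\in\mathcal S}\tau_S^2.$$

*Here $c$ and $C$ depend only on $s,\Delta,\gamma$.*

**Proof** We construct a distribution $Q$ such that

$$|E_Q\chi_T-E\chi_T-\tau_T\,\mathrm{sign}f_T|\le\tau_T/2\quad(T\in\mathcal S),\qquad D(Q\|P)\le C\sum_S\tau_S^2.\tag{5}$$

This suffices. Indeed, $D(Q\|P')\ge0$ gives

$$\tfrac12\sum_T\tau_T|f_T|\le(E_Q-E)\log(P'/P)\le D(Q\|P)+D(P\|P').$$

*Dual functions.* Put $\phi_S(x)=\chi_S(x)/P(x_S\mid x_{V\setminus S})$. This function is bounded by (1), and depends only on $S$ and its moral neighbors $\partial S$. For $u\in S$, its conditional mean given all variables other than $X_u$ is zero. Hence

$$E\,\phi_S\chi_T=\begin{cases}2^{|S|}E\chi_{T\setminus S},&S\subseteq T,\\0,&\text{otherwise,}\end{cases}\qquad E\,\phi_S\phi_{S'}=0\ \text{ unless }S\subseteq S'\cup\partial S'.\tag{6}$$

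*Random blocks.* Select each node independently with probability $\frac12$. The *blocks* $W_1,\dots,W_m$ are the components of size at most $s$ of the moral graph on the selected nodes, in any order. Let $W$ be their union. We have $S\subseteq W$ whenever $S$ is selected and its other moral neighbors are not. Thus $\pi_S=\Pr(S\subseteq W)\ge2^{-s(1+\Delta^2)}$. Define numbers $b_S$ by the triangular system

$$\sum_{\emptyset\ne S\subseteq T}\pi_Sb_S\,2^{|S|}E\chi_{T\setminus S}=\tau_T\,\mathrm{sign}f_T\qquad(T\in\mathcal S).\tag{7}$$

Induction on $|T|$ and the monotonicity of $\tau$ give $|b_T|\le C\tau_T$.

*Tilting.* Fix $W$ and write $y=x_{V\setminus W}$. Under $P$ the blocks are independent given $y$. Let $\mathcal S_i$ consist of those $S\in\mathcal S$, $S\subseteq W$, for which $W_i$ is the last block that meets $S$. Put $g_i=\sum_{S\in\mathcal S_i}b_S\phi_S$. Since $|\mathcal S_i|\le sL$,

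$$\sum_{S\in\mathcal S_i}|b_S|\,\|\phi_S\|_\infty\le\eta:=CL\tau_{\max}.$$

The hypothesis implies $L^2\tau_{\max}\le c$. For small $c$ we therefore have $\eta L\le\frac12$ and $4s^2\eta^2\le\tau_{\min}/2$.

The function $g_i$ depends only on $y$ and the first $i$ blocks, and has mean zero over block $i$. So $Q_i=P\prod_{l\le i}(1+g_l)$ is a distribution. It draws $y$ from $P$, and then draws the blocks in order, with the first $i$ of them tilted. Whatever the past, each block's conditional law is within total variation $\eta$ of its law under $P$ given $y$. Coupling the blocks one at a time gives

$$|E_{Q_i}h-Eh|\le4s\eta\|h\|_\infty\quad\text{if $h$ depends on $y$ and at most $2s$ blocks.}\tag{8}$$

*Moments.* We have $E_{Q_m}\chi_T-E\chi_T=\sum_iE_{Q_{i-1}}[g_i\chi_T]$. If $T$ misses $W_i$, the $i$-th term vanishes, and so does $E[g_i\chi_T]$. At most $s$ terms remain. Applying (8) to each product $\phi_S\chi_T$ in them gives

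$$\Big|E_{Q_m}\chi_T-E\chi_T-\sum_{S\in\mathcal S,\,S\subseteq W}b_SE\,\phi_S\chi_T\Big|\le4s^2\eta^2.$$

Let $Q$ be the average of $Q_m$ over $W$. The first part of (5) now follows from (6) and (7).

*Entropy.* Since $(1+g)\log(1+g)\le g+g^2$, the chain rule gives $D(Q_m\|P)\le\sum_iE_{Q_{i-1}}g_i^2$. By (8),

$$E_{Q_{i-1}}g_i^2\le Eg_i^2+C\eta\Big(\sum_{S\in\mathcal S_i}|b_S|\Big)^2\le C\sum_{S\in\mathcal S_i}b_S^2.$$

For the first term we used that, by (6), each $\phi_S$ is orthogonal to all but boundedly many others. For the second we used Cauchy–Schwarz and $\eta L\le\frac12$. Summing over $i$ and using convexity of the relative entropy proves the second part of (5). ∎

## 3 The Learned Structure

We first compute the likelihood gained from irrelevant parents. We then treat networks with arbitrary dependencies, and finally networks whose dependencies are detectable.

### 3.1 The Value of a Spurious Parent

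**Lemma 2** *Let $B^*$ be short-range and fix $s$. Let $\zeta_v$ be the maximum of $(N\hat I(T;B)-|B|\log n)_+$ over the $\Gamma$-connected sets $T\ni v$ and the sets $B$ separated from $T$, with $|T|+|B|\le s$. Then w.h.p. $\sum_v\zeta_v=o(n\log n)$.*

**Proof** Fix $T$ and $B\neq\emptyset$. Choose bases $(g_i)$ and $(h_l)$, orthonormal under $P$, for the mean-zero functions of $X_T$ and of $X_B$. They are bounded by (1). On $\mathcal E$, the ratio $\hat P(x_T,x_B)/(\hat P(x_T)\hat P(x_B))$ is uniformly $1+o(1)$. Taylor expansion and Parseval's identity give

$$\hat I(T;B)=(\tfrac12+o(1))\sum_{i,l}\big(\hat Eg_ih_l-\hat Eg_i\,\hat Eh_l\big)^2.$$

On $\mathcal E$ we have $\hat Eg_i\,\hat Eh_l=O(\log n/N)$. By Pinsker's inequality, $Eg_ih_l=O(\sqrt{\rho_s})=o(\sqrt{\log n/N})$. Let $z$ be the vector with entries $\sqrt N(\hat E-E)g_ih_l$. Then on $\mathcal E$, uniformly,

$$|z|^2=O(\log n),\qquad N\hat I(T;B)=\tfrac12|z|^2+o(\log n).$$

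The vector $z$ has bounded dimension, and its covariance is the identity plus $o(1)$. Apply Bernstein's inequality to a fine, fixed net of unit vectors. For each fixed $\delta>0$ this gives

$$\Pr\big(\tfrac12|z|^2\ge(|B|+\delta)\log n\big)\le n^{-|B|-\delta/2}.$$

Given $v$, there are $n^{o(1)}$ sets $T$ and at most $n^r$ sets $B$ of size $r$. Hence $\Pr(\mathcal E,\ \zeta_v>2\delta\log n)\le n^{-\delta/2+o(1)}$. Also $\zeta_v=O(\log n)$ on $\mathcal E$. So the mean of $\zeta_v1_{\mathcal E}$ is uniformly $o(\log n)$, and Markov's inequality finishes the proof. ∎

The converse uses a central limit theorem of Chernozhukov et al. (2017, Proposition 2.1). Take $N$ i.i.d. centered vectors in $\mathbb R^M$, whose coordinates are uniformly bounded and have variances bounded below. Their normalized sum and the Gaussian vector with the same covariance give every rectangle the same probability, up to $C(\log^7(MN)/N)^{1/6}$.

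**Lemma 3** *Let $B^*$ be decorrelating, and fix $s$, $r\ge1$ and $\delta\in(0,1)$. Let $U\ne\emptyset$ and $W$ be sets of nodes with $|W|\ge\sqrt n$. For $v\in U$ let $A_v\not\ni v$ have size at most $s$. Suppose the sets $A_v\cup\{v\}$ ($v\in U$) and $\{u\}$ ($u\in W$) are pairwise separated. Put $M=|U|\binom{|W|}{r}$. With probability $1-o(1)$, uniformly in these choices, some $v\in U$ and some $B\subseteq W$ of size $r$ satisfy*

$$N\hat I(v;B\mid A_v)\ge(1-\delta)\log M.$$

**Proof** Let

$$\xi_v=\frac{X_v-E[X_v\mid X_{A_v}]}{\sqrt{\mathrm{Var}(X_v\mid X_{A_v})}},\qquad h_B=\prod_{u\in B}\frac{X_u-EX_u}{\sqrt{\mathrm{Var}X_u}},\qquad\psi_{v,B}=\pm\xi_vh_B,$$

with the sign chosen so that $E\psi_{v,B}\ge0$. These functions are bounded by (1). The joint law of boundedly many of the separated sets is within $o(1)$ of the product of their laws. So the covariance matrix of the $M$ functions $\psi_{v,B}$ is the identity plus $o(1)$, uniformly in each entry.

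By Slepian's comparison with an equicorrelated vector, a centered Gaussian vector with this covariance has maximum at least $(1-o(1))\sqrt{2\log M}$ w.h.p. Since $\log M=\Theta(\log n)$, the central limit theorem above applies. W.h.p., therefore, some $\psi=\psi_{v,B}$ has

$$\sqrt N\,\hat E\psi\ge t:=\sqrt{(2-\delta)\log M}.$$

Write $A=A_v$ and $\tilde P=\hat P(x_v\mid x_A)\hat P(x_A,x_B)$. Then $\hat I(v;B\mid A)$ is the relative entropy of $\hat P$ from $\tilde P$ on these variables. On $\mathcal E$ we have $\hat E[\xi_v\mid x_A]=O(\sqrt{\log n/N})$ and $\hat E[h_B\mid x_A]=o(1)$, and both conditional second moments are $1+o(1)$. Thus $E_{\tilde P}\psi=o(\sqrt{\log n/N})$ and $E_{\tilde P}\psi^2=1+o(1)$. The variational formula for relative entropy gives

$$N\hat I(v;B\mid A)\ge t\sqrt N\,\hat E\psi-N\log E_{\tilde P}\,e^{t\psi/\sqrt N}\ge t^2/2-o(\log n).\qquad∎$$

**Lemma 4** *Let $B^*$ be decorrelating, and let $H\in\mathcal G_K$ be a nonrandom DAG with bounded in-degrees $j_v$. Then w.h.p.*

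$$\max_{\mathcal G_K}S_N\ge LL_N(H)-\sum_vF(j_v)-o(n\log n).$$

**Proof** Let $p_v$ attain the minimum defining $F(j_v)$. These numbers are bounded. Fix a topological order of $H$, and consider a node $v$ with $p_v>j_v$ that is not among the first $n/\log n$. Greedily choose a set $W$ of $n^{1-o(1)}$ predecessors of $v$, separated from one another and from $Fa_H(v)$.

Apply Lemma 3 with $U=\{v\}$, $A_v=Pa_H(v)$ and $r=p_v-j_v$. With probability $1-o(1)$, adding some $r$ parents from $W$ gains at least $(1-2\delta)r\log n$. By Markov's inequality, w.h.p. this succeeds at all but $o(n)$ of the nodes considered. Make all the successful additions. They respect the order, so the result is in $\mathcal G_K$. Each skipped or failed node falls short of the claimed bound by $O(\log n)$. Now let $\delta\to0$. ∎

### 3.2 Networks with Arbitrary Dependencies

In this subsection $K$ is finite and $G^*\in\mathcal G_K$. We make no assumption on the strength of the dependencies, and $P$ need not be faithful to $G^*$.

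Call a DAG *local* if each of its families is connected in $\Gamma$. The *core* $G^\circ$ of $G$ keeps those parents of $v$ that lie in the component of $v$ in $\Gamma$ restricted to $Fa_G(v)$. The core is local, and the discarded parents are separated from $Fa_{G^\circ}(v)$. In a short-range network they carry negligible information, since for $G\in\mathcal G_K$,

$$0\le ND(P\|G^\circ)-ND(P\|G)\le nN\rho_K=o(n\log n).\tag{9}$$

On local graphs the noisy and ideal likelihoods agree.

**Proposition 1** *For every fixed $\delta>0$, w.h.p. all local $G\in\mathcal G_K$ satisfy*

$$|LL_N(G)-\Lambda+ND(P\|G)|\le\delta ND(P\|G)+o(n\log n).$$

**Proof** Work on $\mathcal E$ and assume (4), with $s=K+1$. Let $\mathcal S$ consist of the nonempty subsets of the families of $G$ and of $G^*$. Then $\log(P_G/P)$ has the form required by Lemma 1. A node lies in the family of $v$ only if it is within $\Gamma$-distance $K$ of $v$. So we may take $L=n^{o(1)}$, uniformly in $G$.

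Put $\tau_S=(2/\delta)(e(S)+N^{-1/2})$. These weights are monotone, and

$$(L\tau_{\max})^2/\tau_{\min}=O(L^2\log n/\sqrt N)\to0.$$

Lemma 1 is deterministic, so it applies to these data-dependent weights. It gives

$$|N\hat E\log P_G-\Lambda+ND(P\|G)|\le N\sum_{S\in\mathcal S}|f_S|\,e(S)\le\delta ND(P\|G)+\frac C\delta\sum_v(Ne_v^2+1).$$

Finally, by the chain rule and (1),

$$0\le LL_N(G)-N\hat E\log P_G\le\sum_vND(\hat P_{Fa_G(v)}\|P_{Fa_G(v)})\le C\sum_vNe_v^2.$$

The claim follows from (4). ∎

We can now describe the optimum.

**Theorem 1** *Let $B^*$ be short-range, with $G^*\in\mathcal G_K$ for a fixed finite $K$. W.h.p. the following hold for every maximizer $\hat G$ of $S_N$ over $\mathcal G_K$.*

*(a) $S_N(\hat G)=\Lambda+\max_{\mathcal G_K}R+o(n\log n)$.*

*(b) $R(\hat G^\circ)\ge\max_{\mathcal G_K}R-o(n\log n)$.*

*(c) If $\kappa$ is not critical, all but $o(n)$ nodes $v$ have exactly $\max(|Pa_{\hat G^\circ}(v)|,k)$ parents in $\hat G$.*

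*The same holds for every $\hat G\in\mathcal G_K$ whose score is within a given $o(n\log n)$ of the maximum.*

**Proof** Write $R^*=\max_{\mathcal G_K}R$. Since $D(P\|G^*)=0$ and $|F|=O(\log n)$, we have $|R^*|=O(n\log n)$. Let $H$ be the core of a maximizer of $R$. As $F$ is increasing, (9) gives $R(H)\ge R^*-o(n\log n)$. In particular $ND(P\|H)=O(n\log n)$. Lemma 4 and Proposition 1, with $\delta\to0$, now give

$$\max_{\mathcal G_K}S_N-\Lambda\ge R^*-o(n\log n).\tag{10}$$

For any $G\in\mathcal G_K$, let $p_v$ and $j_v$ be the in-degrees in $G$ and $G^\circ$. Let $B_v$ be the set of discarded parents of $v$. By Lemma 2,

$$LL_N(G)-LL_N(G^\circ)\le\sum_vN\hat I(Fa_{G^\circ}(v);B_v)\le\sum_v(p_v-j_v)\log n+o(n\log n).$$

Apply Proposition 1 to $G^\circ$. W.h.p., for all $G\in\mathcal G_K$ at once,

$$S_N(G)-\Lambda\le R(G^\circ)+\delta ND(P\|G^\circ)-\sum_v\sigma(j_v,p_v)+o(n\log n).\tag{11}$$

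Take $G=\hat G$. Comparing (10) with (11) for $\delta=\frac12$ gives $ND(P\|\hat G^\circ)=O(n\log n)$. We may then let $\delta\to0$, and obtain

$$R^*-o(n\log n)\le S_N(\hat G)-\Lambda\le R(\hat G^\circ)-\sum_v\sigma(j_v,p_v)+o(n\log n).$$

Since $R(\hat G^\circ)\le R^*$ and $\sigma\ge0$, this proves (a) and (b), and shows that $\sum_v\sigma(j_v,p_v)=o(n\log n)$. Part (c) follows from (3). ∎

The case $\kappa=0$ includes AIC and the unpenalized likelihood. The theorem also covers Bayesian Dirichlet scores with fixed hyperparameters and a uniform prior on $\mathcal G_K$. By Stirling's formula, these differ from BIC by $O(n)$ on $\mathcal E$.

**Corollary 1** *In the setting of Theorem 1, fix $\delta>0$. Call an edge $uv$ of $G^*$ faint if $N I(u;v\mid T)\le(1-\delta)\log n$ for all $T\subseteq V\setminus\{u,v\}$ with $|T|<K$. However small the penalty, w.h.p. only $o(n)$ faint edges appear in $\hat G$, in either direction.*

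**Proof** A true edge that appears in $\hat G$ is an edge of $\Gamma$, so it belongs to the core. At each node of $\hat G^\circ$ with an incoming faint edge, delete one such edge. By (2), each deletion raises $R$ by at least $\delta\log n$. By Theorem 1(b) there are $o(n)$ such nodes, and each has at most $K$ parents. ∎

### 3.3 Networks with Detectable Dependencies

We now take $K=\infty$ and $\kappa>0$, and require only that $B^*$ be decorrelating. Define

$$\varepsilon_s=\min I(u;v\mid T).$$

The minimum is over nodes $w$, distinct $u,v\in Fa_{G^*}(w)$, and sets $T\subseteq V\setminus\{u,v\}$ with $|T|\le s$ and $w\in T\cup\{u,v\}$. The dependencies are *detectable* if $N\varepsilon_s/\log n\to\infty$ for every fixed $s$.

The case $w\in\{u,v\}$ is the edge information content of Zuk et al. (2006), restricted to bounded conditioning sets. The case $w\in T$ concerns two parents given their child. We include it because a graph can save parameters by dropping a v-structure while keeping every edge. This is a partial form of restricted strong faithfulness (Uhler et al. 2013).

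#### 3.3.1 Comparing In-Degrees

A *star* is a set $S$ with $w\in S\subseteq Fa_{G^*}(w)$ for some $w$. These are the sets recorded by the characteristic imset of Hemmecke et al. (2012).

For each DAG $G$ fix a topological order. Let $U_v$ be the union of the stars whose last node is $v$, with $Fa_G(v)$ removed. It consists of predecessors of $v$ that lie in $\partial v$. Call $v$ *defective* if $U_v\ne\emptyset$. From here on,

$$p_v=|Pa_G(v)|,\qquad j_v=|Pa_G(v)\cap\partial v|.$$

If $u\in U_v$, then $u$ and $v$ lie in a star contained in $Fa_G(v)\cup U_v$. So a defective node satisfies

$$I(v;U_v\mid Pa_G(v))\ge I\big(v;u\mid (Pa_G(v)\cup U_v)\setminus\{u\}\big)\ge\varepsilon_{p_v+\Delta^2}.\tag{12}$$

**Lemma 5** *If $Z$ contains all the defective nodes of $G$, then for every integer $m\ge0$,*

$$Y_m:=\sum_{v\notin Z}(j_v-m)_++\Delta|Z|-\sum_v(d_v-m)_+\ge0.$$

**Proof** For each $w$ with $d_w>m$, let $A_w$ be its $m$ earliest true parents in the order of $G$. Mark the edges of $G^*$ that enter $w$ from its other true parents. There are $\sum_w(d_w-m)_+$ marked edges. Assign each to its later endpoint in the order of $G$. Nodes of $Z$ receive at most $\Delta$ edges each. It remains to show that a node $v\notin Z$ that receives $t\ge1$ edges has $j_v\ge t+m$.

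If $u\to w$ is assigned to $v$, then $A_w\cup\{u,w\}$ is a star whose last node is $v$. As $v$ is not defective, the other members of this star lie in $Pa_G(v)\cap\partial v$. In particular, the other endpoints of the $t$ edges lie there.

Among the $t$ edges, choose one whose head $w$ is earliest in a topological order of $G^*$. We claim that $A_w$ contains none of those $t$ endpoints. If $w=v$, this holds because the edges from $A_v$ to $v$ are unmarked. If $w\ne v$, then $v\to w$ in $G^*$, so by the choice of $w$ none of the $t$ edges has head $v$. Their other endpoints are then heads, and come no earlier than $w$ in the order of $G^*$, while $A_w$ precedes $w$. So $A_w$ supplies $m$ further elements of $Pa_G(v)\cap\partial v$. ∎

#### 3.3.2 A Bound for All Graphs

Fix an integer $J$. Call $v$ *heavy* in $G$ if $p_v>J$. Let $Z$ be the set of nodes that are heavy or defective, and let $b$ count the defective nodes that are not heavy. Write $\varepsilon=\varepsilon_{J+\Delta^2}$. The next proof uses the two-part coding argument of Barron and Cover (1991), with codes centered at the true conditional probabilities.

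**Proposition 2** *If the dependencies are detectable, then w.h.p. every DAG $G$ satisfies*

$$LL_N(G)-\Lambda\le\sum_{v\notin Z}(p_v-j_v)\log n+\sum_{v\text{ heavy}}\big(2^{p_v+2}+5(p_v+1)\log n\big)-\frac{N\varepsilon b}4+o(n\log n).$$

**Proof** Give each node $v$ a nonrandom list of weighted conditional tables:

* For every $A\not\ni v$, the table $P(x_v\mid x_A)$, with weight $n^{-|A|}$.
* For $|A|\le J$, every table whose entries have the form $P(X_v=1\mid x_A)+i/\sqrt N$, with integers $i=i(x_A)$ and $|i|\le\log n$. Each has weight $n^{-|A\setminus\partial v|}$.

The total weight of a list is at most $(\log n)^C$. Choose one table from each list, with weights $\omega_v$, so that the conditioning sets form a DAG. The product $Q$ of these tables is a distribution, so $\exp(N\hat E\log Q-\Lambda)$ has mean one. By Markov's inequality and a weighted union bound, with probability at least $1-e^{-n}$ all such choices satisfy

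$$N\hat E\log Q-\Lambda\le\sum_v\log(1/\omega_v)+O(n\log\log n).\tag{13}$$

Given $G$, we choose the tables as below. The *cost* of a node is $\log(1/\omega_v)$ plus the log-likelihood lost relative to its maximum likelihood table in $G$. By (13), it suffices to bound the sum of the costs.

*Nodes outside $Z$.* On $\mathcal E$, the second part of the list has a table within $1/\sqrt N$ of the maximum likelihood table in every entry. By (1), using it loses $O(1)$. The cost is at most $(p_v-j_v)\log n+O(1)$.

*Heavy nodes.* Use $P(x_v\mid x_{Pa_G(v)})$. For the sample distribution on an alphabet of size $M$, the mean of $\exp(\frac12ND(\hat P\|P))$ is at most $2^{M-1}$ (Agrawal 2020). Hence

$$\Pr\big(ND(\hat P_T\|P_T)>2^{|T|+1}+4|T|\log n\big)\le n^{-2|T|}.$$

The sum of these bounds over all nonempty $T\subseteq V$ tends to zero. Taking $T=Fa_G(v)$, the cost is at most $2^{p_v+2}+5(p_v+1)\log n$.

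*Other defective nodes.* Use $P(x_v\mid x_{Pa_G(v)\cup U_v})$, which respects the order of $G$. Its log-likelihood exceeds that of $P(x_v\mid x_{Pa_G(v)})$ by a sum of $N$ i.i.d. terms. Their mean $\mu$ is at least $\varepsilon$, by (12). They are logarithms of likelihood ratios that are bounded above and below, so their second moment is $O(\mu)$. By Bernstein's inequality the sum is at least $N\mu/2$, except with probability $e^{-cN\varepsilon}$. There are $n^{O(1)}$ possible triples $(v,Pa_G(v),U_v)$, so w.h.p. this holds for all of them.

On $\mathcal E$, the maximum likelihood table gains only $O(\log n)$ over $P(x_v\mid x_{Pa_G(v)})$. Also $\log(1/\omega_v)=O(\log n)$. The cost is therefore at most $-N\varepsilon/4$. ∎

A *false edge* joins two nodes that are not adjacent in $G^*$.

**Theorem 2** *Let $B^*$ be decorrelating, with detectable dependencies. Let $\kappa>0$ be non-critical, and let $k=\min\{i\ge0:2^i\kappa>1\}$. W.h.p., every maximizer $\hat G$ of $S_N$ over all DAGs contains all but $o(n)$ of the adjacencies and v-structures of $G^*$, and its number of false edges is*

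$$\sum_v(k-d_v)_++o(n).$$

**Proof** Let $m_0=\max(\Delta^2,k)$. By (2), for $j\le\Delta^2$ we can write

$$F(j)=F(0)+\sum_{m=0}^{m_0}c_m(j-m)_+,$$

where $c_0=\max(\Psi,\log n)$ and $c_m=\max(2^m\Psi,\log n)-\max(2^{m-1}\Psi,\log n)$ for $m\ge1$. All the $c_m$ are nonnegative and $O(\log n)$. Both $c_0$ and $c_k$ are at least $c\log n$. By the definition of $Y_m$,

$$\sum_{v\notin Z}F(j_v)\ge\sum_vF(d_v)+\sum_{m\le m_0}c_mY_m-C_1|Z|\log n,\tag{14}$$

where $C_1$ does not depend on $J$. Since $\kappa>0$, we can fix $J$ so that for all $p>J$,

$$2^p\Psi\ge2^{p+2}+\big(6(p+1)+C_1\big)\log n.$$

By detectability, $N\varepsilon/4\ge(C_1+J+1)\log n$.

Subtract the penalty in Proposition 2. A node $v\notin Z$ then contributes $-F(j_v)-\sigma(j_v,p_v)$. Using (14) and the last two inequalities, w.h.p. every DAG satisfies

$$S_N(G)-\Lambda\le-\sum_vF(d_v)-\Big[\sum_{m\le m_0}c_mY_m+\sum_{v\notin Z}\sigma(j_v,p_v)+\sum_{v\in Z}(1+p_v)\log n\Big]+o(n\log n).$$

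On the other hand $LL_N(G^*)\ge\Lambda$, so Lemma 4 with $H=G^*$ gives

$$S_N(\hat G)-\Lambda\ge-\sum_vF(d_v)-o(n\log n).$$

The bracket is therefore $o(n\log n)$ for $G=\hat G$. All its terms are nonnegative, by Lemma 5. With (3), we conclude that each of

$$Y_0,\qquad Y_k,\qquad\sum_{v\notin Z}|p_v-\max(j_v,k)|,\qquad\sum_{v\in Z}(1+p_v)$$

is $o(n)$.

A true edge is a star, so it appears in $\hat G$, in some direction, unless its later endpoint is in $Z$. Thus at most $\Delta|Z|=o(n)$ adjacencies are missed. The total number of edges of $\hat G$ is

$$\sum_vp_v=kn+\sum_{v\notin Z}(j_v-k)_++o(n)=kn+\sum_v(d_v-k)_++o(n).$$

Subtracting the $\sum_vd_v-o(n)$ true edges gives the number of false ones.

Finally, $\sum_{v\notin Z}j_v$ counts at least $\sum_vd_v-\Delta|Z|$ true edges. So it counts at most $Y_0=o(n)$ false edges between moral neighbors. Each node lies in boundedly many v-structures of $G^*$. Hence all but $o(n)$ of the v-structures $u\to w\leftarrow v$ avoid $Z$ and have $u,v$ nonadjacent in $\hat G$. For each of these, the last of the three nodes has the other two as parents in $\hat G$, and that node can only be $w$. ∎

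**Corollary 2** *Use BIC under the assumptions of Theorem 2, so that $a\notin\{2,1,\frac12,\dots\}$. Suppose that $o(n)$ nodes have true in-degree below $j$, and at least $cn$ have in-degree $j$. Then w.h.p.:*

*(a) If $a>2^{1-j}$, the skeleton of $\hat G$ has $o(n)$ errors.*

*(b) If $a<2^{1-j}$, it has $\Theta(n)$ errors.*

*(c) If $a<2^{2-j}$, then $\hat G$ is not equivalent to $G^*$.*

**Proof** We have $k\le j$ exactly when $a>2^{1-j}$, which gives (a) and (b).

For (c), greedily choose $n^{1-o(1)}$ nodes of in-degree $j$ at pairwise $\Gamma$-distance more than three. Let $W$ be their earlier half and $U$ their later half, in a topological order of $G^*$. Apply Lemma 3 with $r=1$ and $A_v=Pa_{G^*}(v)$. W.h.p., adding some edge from $W$ to $U$ gains at least $(2-o(1))\log n$. It costs $2^j\Psi=(2^{j-1}a+o(1))\log n$, which is less. So $G^*$ is not a maximizer, and equivalent graphs have the same score. ∎

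Thus, up to factors $n^{o(1)}$, exact recovery by BIC needs at least the square of the sample size that suffices for a vanishing fraction of errors.

## 4 Examples

**Shallow networks.** Suppose the longest directed path of $G^*$ has length $o(\log n)$. Then each node has $n^{o(1)}$ ancestors and descendants, counting itself. Let $\Gamma$ join moral neighbors and nodes with a common ancestor. Separated sets are then independent, so the network is short-range for *every* parametrization in $[\gamma,1-\gamma]$. W.h.p. this covers any bounded-degree graph oriented by a uniformly random order, since a directed path with $\ell$ edges then exists with probability at most $n\Delta^\ell/(\ell+1)!$.

**Deep networks.** We can generate $X_v$ as a fair coin with probability $2\gamma$, and from a residual table otherwise. Trace back from $v$ through parents, stopping at coins. Suppose that each trace stays within distance $r\ge1$ of its start with probability at least $1-\eta$. Let $\Gamma$ join nodes at distance at most $2r$ in $G^*$. Separated sets of bounded size are then within total variation $O(\eta)$ of being independent, and (1) gives $\rho_s=O(\eta)$. Two cases follow.

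* Suppose every edge spans at most $q$ places in a topological order, with $q$ fixed. Markov chains of fixed order and dynamic BNs of fixed width are of this kind. A run of $q$ coins stops a trace, so $\eta\le(1-(2\gamma)^q)^{\lfloor r/q\rfloor}$. Taking $r=\lceil\log^2n\rceil$ shows that the network is short-range.
* Suppose the in-degrees are at most $d$ and $d(1-2\gamma)<1$. Then $\eta\le(d(1-2\gamma))^r$. Taking $r=\lceil\log\log n\rceil$ shows that the network is decorrelating. This includes all directed trees.

**Detectable dependencies.** Every bounded-degree DAG has a parametrization to which Theorem 2 applies. For a small fixed $\beta=\beta(\Delta)>0$, take

$$P(x_w\mid x_{Pa_{G^*}(w)})=\tfrac12\Big(1+\beta x_w\Big(\sum_ux_u+\sum_{u<u'}x_ux_{u'}\Big)\Big),$$

with the sums over the parents of $w$. By the second case above, this network is decorrelating.

Fix $w,u,v,T$ as in the definition of $\varepsilon_s$, and set $X_T$ to all ones. The conditional law of $(x_u,x_v)$ is proportional to an average of the product of the boundedly many tables that contain $u$ or $v$. The average is over the remaining variables, weighted by the other tables. Under these weights each remaining variable has conditional mean $O(\beta)$ given the others, so every nonconstant monomial in them has mean $O(\beta)$. The law is therefore proportional to

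$$1+\beta(\alpha_0+\alpha_1x_u+\alpha_2x_v+\alpha x_ux_v)+O(\beta^2).$$

Here $\alpha\ge1$ counts the monomials in the tables that contain $u$, $v$ and otherwise only nodes of $T$. The log odds ratio is $4\alpha\beta+O(\beta^2)\ge\beta$. By (1), $\varepsilon_s$ is bounded below independently of $n$.

Table 1 evaluates Theorem 2 for three structures.

| True structure | $a>2$ | $1<a<2$ | $\frac12<a<1$ | $\frac14<a<\frac12$ |
|---|---|---|---|---|
| Cubic graph, random order | 0 | 1/7 | 1/3 | 1/2 |
| Directed tree | 0 | 0 | 1/2 | 2/3 |
| Second-order chain | 0 | 0 | 0 | 1/3 |

Table 1: The limiting fraction of false edges among those reported by BIC, with $N=n^a$ and detectable dependencies. In the first row the in-degrees are asymptotically uniform on $\{0,1,2,3\}$.

**Faint edges.** Let $G^*$ be a perfect matching in which each pair has mutual information $\theta(\log n)/N$, and let $\kappa<\min(\theta,1)$. A graph that omits $m$ true edges has $ND(P\|G)\ge m\theta\log n$. Each edge costs at least $\Psi$ in the ideal score and at least $\log n$ in $R$, with equality in $G^*$. The ideal MDL score therefore selects the correct class exactly. The real score, maximized over $\mathcal G_K$ with $K$ finite, behaves differently. It finds only $o(n)$ true edges if $\theta<1$, by Corollary 1. It finds all but $o(n)$ of them if $\theta>1$, by Theorem 1(b).

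## 5 Discussion

We have described the graph selected by MDL when super-exponentially many structures compete and the penalty is too small to suppress the noise. The results bear on three points raised by Zuk et al. (2006).

* They observed that the over-fitting error against one competitor does not depend on the parameters. Under the assumptions of Theorem 2, the same is true of the leading term in the total number of errors.
* They expected approximate recovery to need fewer samples than exact recovery. Corollary 2 gives its threshold for BIC, and shows that the exponent is at least halved.
* They suggested a smaller penalty for small samples. In a large network, once $2^j\Psi<\log n$, a further reduction leaves the effective price of the $(j+1)$-st parent unchanged. It does not recover faint edges, and it eventually admits more spurious ones.

Several questions remain. Theorem 1 needs a fixed in-degree bound on the search, which we removed only for detectable dependencies. We have not treated networks with long-range correlations, or the number of false edges at critical values of $\kappa$. For exact recovery we proved only a lower bound. Finally, our results leave $o(n)$ errors uncontrolled. A few such errors can change the directions of many edges outside v-structures, and it would be interesting to know whether those directions survive.

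## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory*, 66:6297–6302, 2020.

A. R. Barron and T. M. Cover. Minimum complexity density estimation. *IEEE Trans. Inf. Theory*, 37:1034–1054, 1991.

L. Birgé and P. Massart. Minimal penalties for Gaussian model selection. *Probab. Theory Relat. Fields*, 138:33–73, 2007.

E. Brenner and D. Sontag. SparsityBoost: A new scoring function for learning Bayesian network structure. In *UAI*, 2013.

J. Chen and Z. Chen. Extended Bayesian information criteria for model selection with large model spaces. *Biometrika*, 95:759–771, 2008.

V. Chernozhukov, D. Chetverikov, and K. Kato. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.*, 45:2309–2352, 2017.

J. Fan and W.-X. Zhou. Guarding against spurious discoveries in high dimensions. *J. Mach. Learn. Res.*, 17, 2016.

D. P. Foster and E. I. George. The risk inflation criterion for multiple regression. *Ann. Statist.*, 22:1947–1975, 1994.

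N. Friedman and Z. Yakhini. On the sample complexity of learning Bayesian networks. In *UAI*, pages 274–282, 1996.

M. Gao, Y. Wang, and B. Aragam. Optimal structure learning and conditional independence testing. arXiv:2507.05689, 2025.

D. M. A. Haughton. Size of the error in the choice of a model to fit data from an exponential family. *Sankhyā A*, 51:45–58, 1989.

R. Hemmecke, S. Lindner, and M. Studený. Characteristic imsets for learning Bayesian network structure. *Int. J. Approx. Reason.*, 53:1336–1349, 2012.

K.-U. Höffgen. Learning and robust learning of product distributions. In *COLT*, pages 77–83, 1993.

J. Listgarten and D. Heckerman. Determining the number of non-spurious arcs in a learned DAG model: Investigation of a Bayesian and a frequentist approach. In *UAI*, 2007.

P. Nandy, A. Hauser, and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Ann. Statist.*, 46:3151–3183, 2018.

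C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.*, 41:436–463, 2013.

S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.*, 41:536–567, 2013.

Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Ann. Statist.*, 51:1058–1085, 2023.

O. Zuk, S. Margel, and E. Domany. On the number of samples needed to learn the correct structure of a Bayesian network. In *UAI*, 2006. arXiv:1206.6862.
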